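# LINEAR BOUNDARY-CONTROL PROBLEMS WITH NONCONVEX CONTROL COST: A RESOLVENT CRITERION FOR THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon optimal control of an autonomous equation $y'=Ay+Bu$ in a Hilbert space $H$, where $A$ generates a strongly continuous semigroup and $B$ is any bounded operator into the extrapolation space $H_{-1}$. The state costs are nonnegative, convex and continuous, and the running one is bounded on bounded sets. The control cost is a nonnegative Borel function, infinite outside a control set $\Gamma$. We prove that an integral form of the maximum principle is always sufficient for optimality, and that it is necessary when the control cost is convex and lower semicontinuous. Without convexity, it is necessary for all costs of this class and all initial states if and only if $\inf_{\omega\in\mathbb R}|(\alpha+i\omega-A)^{-1}Bv|_H=0$ for every $v\in\Gamma-\Gamma$, where $\alpha$ is a fixed large number. If $L^2$ controls produce states in $H$ at almost every time, the integral form is equivalent to the pointwise principle together with one scalar identity. For analytic semigroups with $(\alpha-A)^{-\gamma}B$ bounded, this identity is automatic when $\gamma<1/2$. For every $\gamma\in(1/2,1]$ we give an example in which it cannot be omitted.

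AMS Subject Classifications: 49K27, 49K20, 49J45, 93C25.

## 1. Introduction

This paper determines for which linear systems with an unbounded control operator the maximum principle characterizes optimality without convexity in the control. The state equation is

$$
y'(s)=Ay(s)+Bu(s),\quad s\in[t,T],\qquad y(t)=x\in H. \tag{1}
$$

Here $H$ and $U$ are real separable Hilbert spaces, $A$ generates a strongly continuous semigroup on $H$, and $(\alpha-A)^{-1}B\in L(U,H)$ for large $\alpha$. The functional to be minimized over $u\in L^2(t,T;U)$ is

$$
J(u)=\int_t^T[g(y(s))+h(u(s))]\,ds+\phi_0(y(T)), \tag{2}
$$

with $J(u)=+\infty$ unless $y\in L^1(t,T;H)$ and $y(T)\in H$. The functions $g,\phi_0\ge0$ are convex and continuous, $g$ is bounded on bounded sets, and $h:U\to[0,+\infty]$ is Borel measurable.

Our starting point is a theorem of Faggian [4, Theorem 6.9]. She assumes in addition that the semigroup is analytic, that $(-A)^{-\gamma}B$ is bounded for some $\gamma<1/2$, that $\phi_0$ is bounded on bounded sets, and that $h$ is convex, lower semicontinuous and quadratically coercive. She proves that $u^*$ is optimal if and only if some associated costate $p$ satisfies

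$$
h(u^*(s))+\langle B^*p(s),u^*(s)\rangle=\min_{v\in U}\{h(v)+\langle B^*p(s),v\rangle\}\quad\text{for a.e. }s. \tag{3}
$$

Our main result is Theorem 6.2. It concerns an integral form of (3), which has a meaning for every pair $(A,B)$ as above. This form is always sufficient for optimality. It is necessary if $h$ is convex and lower semicontinuous, with no analyticity, admissibility or coercivity assumption. Moreover, given $\Gamma\subset U$, it is necessary for all data $x,g,\phi_0,h$ with $h=+\infty$ outside $\Gamma$ **if and only if**

$$
\inf_{\omega\in\mathbb R}\big|(\alpha+i\omega-A)^{-1}Bv\big|_H=0 \tag{F}
$$

for every $v\in\Gamma-\Gamma$. Thus decay along a single sequence of frequencies, depending on $v$ and with no rate, is exactly what is needed to dispense with convexity. Condition (F) holds for all analytic semigroups. Among conservative systems, it holds for a hinged beam with moment control and fails for a string with Dirichlet control.

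Theorem 7.3 returns to the pointwise form, assuming only that every $L^2$ control gives $y(s)\in H$ for almost every $s$. The integral principle is then equivalent to (3) together with one scalar identity. For $g$ of at most quadratic growth, this identity is a transversality condition at the final time. It holds automatically along bounded trajectories, so Faggian's theorem is a special case. Proposition 7.5 shows that for each $\gamma\in(1/2,1]$ condition (3) alone may fail to be sufficient, even when all the other assumptions of [4] hold.

For convex boundary-control problems, the maximum principle goes back to Barbu [1] and to Barbu and Precupanu [2, Chapter 4], under integrability assumptions on the kernel $e^{sA}B$. Faggian [5] allows the same pairs $(A,B)$ as we do, but requires the state cost to extend to a differentiable convex function on the extrapolation space. For quadratic costs we refer to Lasiecka and Triggiani [11] and to Reis and Schaller [15]. The latter treat convex sets of inputs and systems that need not be well posed.

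For nonconvex control sets, the classical tools are spike variations and Lyapunov-type convexity theorems. See Fattorini [6] and Li and Yong [12] and, for parabolic boundary control, Fattorini and Murphy [7] and Raymond and Zidani [14]. These works also cover nonlinear equations, which we do not consider. Relaxation of integer-valued controls is studied by Hante and Sager [9]. On the negative side, von Wolfersdorf [20] observed that the maximum principle can fail for hyperbolic boundary control, and Gugat and Leugering [8] showed that the bang-bang principle fails for the wave equation. We know of no earlier necessary and sufficient condition separating the two behaviours.

The iteration in Section 5 is adapted from Nazarov and Olevskii [13], who used it to construct indicator functions with thin spectrum; see also [10]. The construction of multipliers by perturbation in $L^\infty$ follows the duality approach of Rockafellar [16]. We do not address existence of optimal controls.

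Section 2 fixes the notation, and Section 3 contains the assumptions and examples. Section 4 treats approximation by step controls, and Section 5 compares the problem with its convexification. The main theorem is proved in Section 6, and its pointwise form in Section 7.

## 2. Notation and preliminary results

We use the following conventions.

- Norms and scalar products in $H$ and $U$ are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Spaces are complexified when necessary. A set $E\subset\mathbb R$ has measure $|E|$ and characteristic function $\chi_E$.
- For $h:U\to[0,+\infty]$ we put $D(h)=\{h<+\infty\}$. We write $\bar h$ for the supremum of the continuous affine minorants of $h$. Then $0\le\bar h\le h$, and the epigraph of $\bar h$ is the closed convex hull of that of $h$.
- We fix $\alpha>0$ and $M$ with $\|e^{sA}\|\le Me^{(\alpha-1)s}$, and put $R(\lambda)=(\lambda-A)^{-1}$.
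- $H_{-1}$ is the completion of $H$ for the norm $|R(\alpha)\cdot|$. The semigroup extends to $H_{-1}$, where its generator has domain $H$ [18, Section 2.10].

Throughout the paper $t<T$ are fixed, and

$$
A\text{ generates a strongly continuous semigroup on }H,\qquad B\in L(U,H_{-1}). \tag{H0}
$$

Thus $B_0:=R(\alpha)B\in L(U,H)$, and $B^*=B_0^*(\alpha-A^*)$ is bounded from $D(A^*)$ to $U$. The trajectory of $u\in L^2(t,T;U)$ is

$$
y_u(s)=e^{(s-t)A}x+\Phi u(s),\qquad \Phi u(s)=\int_t^se^{(s-\sigma)A}Bu(\sigma)\,d\sigma. \tag{4}
$$

The map $\Phi$ is bounded from $L^2(t,T;U)$ to $C([t,T];H_{-1})$. By Pettis' theorem, a measurable $H_{-1}$-valued function with almost all values in $H$ is measurable in $H$.

Put $W(r)=0$ for $r\le0$, and for $r\geq 0$ put

$$
W(r)v=\int_0^re^{\sigma A}Bv\,d\sigma=(I-e^{rA})B_0v+\alpha\int_0^re^{\sigma A}B_0v\,d\sigma. \tag{5}
$$

Then $W(r)\in L(U,H)$. Both $W$ and $W^*$ are locally bounded and strongly continuous on $\mathbb R$.

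A *step control* equals a constant $v_j$ on each interval $[s_{j-1},s_j)$ of a finite partition of $[t,T]$. Its trajectory

$$
y_u(s)=e^{(s-t)A}x+\sum_j[W(s-s_{j-1})-W(s-s_j)]v_j \tag{6}
$$

belongs to $C([t,T];H)$.

The *costate* with data $\xi\in H$ and $q\in L^1(t,T;H)$ is the continuous function

$$
p(s)=e^{(T-s)A^*}\xi+\int_s^Te^{(\sigma-s)A^*}q(\sigma)\,d\sigma. \tag{7}
$$

When $\langle q,y_u\rangle$ is integrable and $y_u(s)\in H$, we write

$$
\Lambda_u(s)=\langle p(s),y_u(s)\rangle+\int_t^s\langle q,y_u\rangle\,d\sigma. \tag{8}
$$

**Lemma 2.1.** *The function $P(s):=B^*\int_s^Tp(\sigma)\,d\sigma$ is well defined and continuous. For $t\le a<b\le T$,*

$$
P(a)-P(b)=W(b-a)^*p(b)+\int_a^bW(\sigma-a)^*q(\sigma)\,d\sigma. \tag{9}
$$

*If $u=v$ is constant on $(a,b)$ and $y_u(a)\in H$, then*

$$
\langle p(b),y_u(b)\rangle-\langle p(a),y_u(a)\rangle+\int_a^b\langle q,y_u\rangle\,ds=\langle P(a)-P(b),v\rangle. \tag{10}
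$$

*In particular, every step control satisfies*

$$
\Lambda_u(T)=\langle p(t),x\rangle+\sum_j\langle P(s_{j-1})-P(s_j),v_j\rangle. \tag{11}
$$

**Proof.** Fubini's theorem gives

$$
\int_a^bp\,ds=\int_0^{b-a}e^{rA^*}p(b)\,dr+\int_a^b\Big(\int_0^{\sigma-a}e^{rA^*}q(\sigma)\,dr\Big)d\sigma .
$$

The first term lies in $D(A^*)$, and the integral in $\sigma$ converges in $D(A^*)$. Applying $B^*$ gives (9), and continuity follows by dominated convergence. For (10), insert $y_u(s)=e^{(s-a)A}y_u(a)+W(s-a)v$ and use (7) and (9). Summing (10) gives (11). □

## 3. Setting of the problem and examples

Our assumptions on the costs are

$$
g,\phi_0:H\to[0,+\infty)\text{ are convex and continuous, and }g\text{ is bounded on bounded sets}; \tag{H1}
$$

$$
h:U\to[0,+\infty]\text{ is Borel measurable, and }D(h)\ne\emptyset. \tag{H2}
$$

Let $\mathcal U$ be the vector space of controls $u\in L^2(t,T;U)$ such that $y_u\in L^1(t,T;H)$ and $y_u(T)\in H$. It contains the step controls. We define $J$ by (2) on $\mathcal U$, and set $J=+\infty$ elsewhere. Replacing $h$ by $\bar h$ defines the *relaxed cost* $\bar J\le J$.

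A pair $(u,y_u)$ is *feasible* if $J(u)<+\infty$, and *optimal* if $J(u)=\inf J$. We fix $v_0\in D(h)$ and denote by $y_0$ the trajectory of the constant control $v_0$. This control is feasible.

By the resolvent identity, (F) does not depend on $\alpha$. If $Bv\ne0$, the function $\omega\mapsto|R(\alpha+i\omega)Bv|$ is continuous, even and positive. Hence, for every $v$, (F) is equivalent to

$$
\liminf_{\omega\to+\infty}|R(\alpha+i\omega)Bv|=0. \tag{12}
$$

For the pointwise results of Section 7 we also assume that

$$
\text{for every }u\in L^2(t,T;U),\quad \Phi u(s)\in H\text{ for a.e. }s\in(t,T). \tag{H3}
$$

This says only that $g(y_u(s))$ is defined almost everywhere for every control. It holds if $B$ is *admissible*, that is, if $\Phi$ maps $L^2(t,T;U)$ into $C([t,T];H)$.

**Proposition 3.1.** *The following are equivalent:*

*(a) assumption (H3);*

*(b) $\sup_{\omega\in\mathbb R}\|R(\alpha+i\omega)B\|_{L(U,H)}<+\infty$;*

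*(c) $\Phi$ is bounded from $L^2(t,T;U)$ to $L^2(t,T;H)$.*

**Proof.** Extend $u$ by zero and use (4) for all $s>t$. The Laplace transform of $\Phi u$ is $R(\lambda)B\hat u(\lambda)$. Plancherel's theorem on $\operatorname{Re}\lambda=\alpha$ shows that (b) implies (c). Clearly (c) implies (a).

Assume (a). By the closed graph theorem, $\Phi$ is continuous into the space of measurable $H$-valued functions with convergence in measure. The controls $u(s)=e^{\lambda(s-t)}v$ with $\operatorname{Re}\lambda=\alpha$ and $|v|\le1$ form a bounded set. Hence there is $C$ such that each of them satisfies $|\Phi u(t+r)|\le C$ for some $r\in((T-t)/2,T-t)$. Put

$$
z=e^{-\lambda r}\Phi u(t+r)=\int_0^re^{-\lambda\sigma}e^{\sigma A}Bv\,d\sigma.
$$

Then $R(\lambda)Bv=\sum_{k\ge0}e^{-\lambda kr}e^{krA}z$ has norm at most $MC/(1-e^{-(T-t)/2})$. □

**Parabolic equations.** Suppose that the semigroup is analytic. The operators

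$$
(\alpha-A)R(\alpha+i\omega)=I-i\omega R(\alpha+i\omega)
$$

are uniformly bounded on $H$. As $|\omega|\to\infty$ they tend to zero on $D(A)$, hence strongly on $H$. Since $R(\alpha+i\omega)B=(\alpha-A)R(\alpha+i\omega)B_0$, assumption (H3) holds, and (F) holds for every $v$.

This covers every $B$ with $(\alpha-A)^{-\gamma}B\in L(U,H)$ for some $\gamma\le1$. An example is the heat equation in $L^2(\Omega)$ on a smooth bounded domain, with Dirichlet controls in $L^2(\partial\Omega)$. There one can take any $\gamma\in(3/4,1]$; see [11].

**Strings and beams.** Let $\mu_1<\mu_2<\cdots$ be positive integers. On $H=\ell^2\times\ell^2$, with $U=\mathbb R$, consider

$$
a_n'=\mu_nb_n,\qquad b_n'=-\mu_na_n+u.
$$

By Bessel's inequality $B$ is admissible, and a direct computation gives

$$
|R(\alpha+i\omega)B|^2=\frac12\sum_n\Big[\frac1{\alpha^2+(\omega-\mu_n)^2}+\frac1{\alpha^2+(\omega+\mu_n)^2}\Big].
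$$

If $d$ is the distance from $\omega$ to $\{\pm\mu_n\}$, this quantity lies between $\frac12(\alpha^2+d^2)^{-1}$ and $\sum_{k\ge0}(\alpha^2+(d+k)^2)^{-1}$. So (F) holds for $v\neq0$ exactly when $\sup_n(\mu_{n+1}-\mu_n)=+\infty$.

For a function $w(s,z)$ on $0<z<\pi$, write $w_n=\int_0^\pi w\sin(nz)\,dz$.

- The string $w_{ss}=w_{zz}$, with $w(s,0)=u(s)$ and $w(s,\pi)=0$, has this form in $L^2\times H^{-1}$, with $a_n=w_n$, $b_n=w_n'/n$ and $\mu_n=n$. Condition (F) fails.
- The beam $w_{ss}+w_{zzzz}=0$, with $w(s,0)=w(s,\pi)=w_{zz}(s,\pi)=0$ and $w_{zz}(s,0)=-u(s)$, has this form in $H_0^1\times H^{-1}$, with $a_n=nw_n$, $b_n=w_n'/n$ and $\mu_n=n^2$. Condition (F) holds.

## 4. Approximation by step controls

Under (H0), neither the trajectory nor its final value need depend continuously on the control in the norm of $H$. The next theorem replaces that continuity.

**Theorem 4.1.** *Assume (H0)–(H2). The infimum of $\bar J$ over the step controls equals $\inf\bar J$.*

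**Proof.** We may assume $h=\bar h$. Let $(u,y)$ be feasible. Extend $u$ by $v_0$ outside $[t,T]$. Extend $y$ by $x$ to the left of $t$, and by $y(T)$ to the right of $T$. Fix a Lebesgue point $\tau\in(t,T)$ of $y\in L^1(t,T;H)$.

*Step 1: removing a short interval around $\tau$.* For small $\varepsilon>0$ set

$$
\pi_\varepsilon(s)=\begin{cases}s-\varepsilon,&s<\tau,\\ s+\varepsilon,&s\ge\tau,\end{cases}
\qquad r_\varepsilon=y_{u\circ\pi_\varepsilon}-y\circ\pi_\varepsilon .
$$

For almost every $\varepsilon$, the vector $j_\varepsilon=y(\tau-\varepsilon)-y(\tau+\varepsilon)$ lies in $H$. With $\rho=s-T+\varepsilon$, formula (4) gives

$$
r_\varepsilon(s)=\begin{cases}
(e^{(s-t)A}-I)x+W(s-t)v_0,&t\le s\le t+\varepsilon,\\
e^{(s-t-\varepsilon)A}r_\varepsilon(t+\varepsilon),&t+\varepsilon\le s<\tau,\\
e^{(s-t-\varepsilon)A}r_\varepsilon(t+\varepsilon)+e^{(s-\tau)A}j_\varepsilon,&\tau\le s\le T-\varepsilon,\\
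e^{\rho A}r_\varepsilon(T-\varepsilon)+(e^{\rho A}-I)y(T)+W(\rho)v_0,&T-\varepsilon\le s\le T.
\end{cases}
$$

Since $x$ and $y(T)$ lie in $H$,

$$
\sup_{t\le s\le T}|r_\varepsilon(s)|\le C|j_\varepsilon|+o(1)\qquad(\varepsilon\to0). \tag{13}
$$

*Step 2: averaging.* Let $\hat u_\delta$, $\hat y_\delta$ and $\kappa_\delta$ be the averages over $\varepsilon\in(0,\delta)$ of $u\circ\pi_\varepsilon$, $y\circ\pi_\varepsilon$ and $h(u\circ\pi_\varepsilon)$. By Fubini's theorem in $H_{-1}$, the function $y_{\hat u_\delta}-\hat y_\delta$ is the average of $r_\varepsilon$. By (13) and the choice of $\tau$, it tends to zero in $H$, uniformly on $[t,T]$.

We have $\hat y_\delta(T)=y(T)$. Jensen's inequality gives $h(\hat u_\delta(s))\le\kappa_\delta(s)$ for every $s$. Since $g,h\ge0$, we also have

$$
\begin{aligned}
\int_t^T\kappa_\delta\,ds&\le\int_t^Th(u)\,ds+2\delta h(v_0),\\
\int_t^Tg(\hat y_\delta)\,ds&\le\int_t^Tg(y)\,ds+\delta[g(x)+g(y(T))].
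\end{aligned} \tag{14}
$$

*Step 3: sampling.* On each of $[t,\tau)$ and $[\tau,T]$, the functions $\hat u_\delta$ and $\kappa_\delta$ are absolutely continuous, with integrable derivatives. Take a partition containing $\tau$. Let $u_\delta$ be the step control that agrees with $\hat u_\delta$ at the left endpoint of each interval. If $r^+$ denotes the first partition point to the right of $r$, then

$$
y_{\hat u_\delta}(s)-y_{u_\delta}(s)=\int_t^T[W(s-r)-W(s-r^+)]\hat u_\delta'(r)\,dr .
$$

By strong continuity of $W$ and dominated convergence, this tends to zero with the mesh, uniformly in $s$. Moreover, $\int h(u_\delta)$ is bounded by a Riemann sum of $\kappa_\delta$. We can therefore choose the partition, for each $\delta$, so that

$$
\int_t^Th(u_\delta)\,ds\le\int_t^T\kappa_\delta\,ds+\delta,\qquad e_\delta:=y_{u_\delta}-\hat y_\delta\to0\ \text{ uniformly in }H. \tag{15}
$$

*Step 4: absorbing the error.* For $0<\vartheta<1$, the step control $\vartheta u_\delta+(1-\vartheta)v_0$ has trajectory

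$$
\vartheta\hat y_\delta+(1-\vartheta)\Big(y_0+\frac{\vartheta}{1-\vartheta}e_\delta\Big).
$$

Convexity, (14), (15) and (H1) give

$$
\limsup_{\delta\to0}J(\vartheta u_\delta+(1-\vartheta)v_0)\le\vartheta J(u)+(1-\vartheta)J(v_0).
$$

Let $\vartheta\to1$ to conclude. □

## 5. The relaxed problem

We now show that, under (F), convexifying $h$ does not lower the infimum.

**Lemma 5.1.** *Let $a:[t,T]\to\mathbb R$ be piecewise $C^1$, possibly with jumps. There is $C_a$ such that, for all $v\in U$ and $\omega\in\mathbb R$, the function $z=\Phi(a(\cdot)\cos(\omega\,\cdot)v)$ is continuous in $H$ and satisfies*

$$
\sup_s|z(s)|\le C_a|R(\alpha+i\omega)Bv|.
$$

**Proof.** Put $\zeta=R(\alpha+i\omega)Bv$. On an interval $(c,d)\subset(t,s)$ where $a$ is $C^1$, integration by parts in $H_{-1}$ gives

$$
\int_c^da\,e^{i\omega\sigma}e^{(s-\sigma)A}Bv\,d\sigma=\Big[a\,e^{i\omega\sigma}e^{(s-\sigma)A}\zeta\Big]_c^d-\int_c^d(a'-\alpha a)e^{i\omega\sigma}e^{(s-\sigma)A}\zeta\,d\sigma .
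$$

Sum over the finitely many pieces and take real parts. □

Condition (F) gives no control on the higher harmonics of a periodically switching control. We therefore add one cosine at a time, as in [13]. Let $\Delta\subset\mathbb R^N$ be the simplex whose vertices are the coordinate vectors $e_1,\dots,e_N$.

**Proposition 5.2.** *Let $v_1,\dots,v_N\in U$ be such that every $v_i-v_j$ satisfies (F). For measurable $\theta:[t,T]\to\Delta$, let $y[\theta]$ be the trajectory of $\sum_i\theta_iv_i$. Let $\theta^0:[t,T]\to\Delta$ be a step function and let $\varepsilon>0$. Then there is a measurable $\theta:[t,T]\to\{e_1,\dots,e_N\}$ such that $y[\theta]\in C([t,T];H)$ and*

$$
\sup_s\big|y[\theta](s)-y[\theta^0](s)\big|+\Big|\int_t^T(\theta-\theta^0)\,ds\Big|\le\varepsilon. \tag{16}
$$

**Proof.** We may assume $N\ge2$. Choose a sequence $(i_n,j_n)_{n\geq0}$ in which each pair of distinct indices occurs infinitely often. Define recursively

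$$
a_n=\theta^n_{i_n}\theta^n_{j_n},\qquad d^n(s)=a_n(s)\cos(\omega_ns)(e_{i_n}-e_{j_n}),\qquad\theta^{n+1}=\theta^n+d^n.
$$

Since $a_n\le\min(\theta^n_{i_n},\theta^n_{j_n})$, each $\theta^n$ takes values in $\Delta$. It is also piecewise $C^1$.

By (12), Lemma 5.1 and the Riemann–Lebesgue lemma, we can choose $\omega_n$, after $\omega_0,\dots,\omega_{n-1}$, so that

$$
\sup_s\big|y[\theta^{n+1}](s)-y[\theta^n](s)\big|+\Big|\int_t^Td^n\,ds\Big|\le2^{-n-1}\varepsilon, \tag{17}
$$

$$
\sum_{k<n}|\langle d^n,d^k\rangle_{L^2}|\le2^{-n},\qquad\|a_n\|_{L^2}^2\le\|d^n\|_{L^2}^2+2^{-n}. \tag{18}
$$

For the last inequality, note that $|d^n(s)|^2=a_n(s)^2(1+\cos2\omega_ns)$.

For $l<m$, the first inequality in (18) gives

$$
\Big|\,\|\theta^m-\theta^l\|_{L^2}^2-\sum_{n=l}^{m-1}\|d^n\|_{L^2}^2\Big|\le2^{1-l}.
$$

Taking $l=0$ and using that $\Delta$ is bounded, we find $\sum_n\|d^n\|_{L^2}^2<+\infty$. The same estimate then shows that $\theta^n$ converges in $L^2$ to a $\Delta$-valued function $\theta$.

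By (18), $a_n\to0$ in $L^2$. Since every pair occurs infinitely often, $\theta_i\theta_j=0$ a.e. whenever $i\ne j$. Thus $\theta(s)$ is a vertex of $\Delta$ for almost every $s$.

By (17), $y[\theta^n]$ converges in $C([t,T];H)$. Its limit is $y[\theta]$, because $\Phi$ is continuous into $C([t,T];H_{-1})$. Summing (17) gives (16). □

**Theorem 5.3.** *Assume (H0)–(H2), and let (F) hold for all $v\in D(h)-D(h)$. Then $\inf J=\inf\bar J$.*

**Proof.** Let $u$ be a step control with values $k_j\in D(\bar h)$, and let $\eta>0$. Each point $(k_j,\bar h(k_j))$ lies in the closed convex hull of the epigraph of $h$. So there are $v_1,\dots,v_N\in D(h)$ and a $\Delta$-valued step function $\theta^0$, on the same partition as $u$, such that

$$
\Big|\sum_i\theta_i^0v_i-u\Big|\le\eta,\qquad\sum_i\theta_i^0h(v_i)\le\bar h(u)+\eta .
$$

By (6), $y[\theta^0]$ tends uniformly to $y_u$ as $\eta\to0$.

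Apply Proposition 5.2 with $\varepsilon=\eta/(1+\sum_ih(v_i))$, and put $u_\eta=\sum_i\theta_iv_i$. Since $\theta$ takes its values among the vertices, $h(u_\eta)=\sum_i\theta_ih(v_i)$. Hence

$$
\int_t^Th(u_\eta)\,ds\le\int_t^T\bar h(u)\,ds+(T-t+1)\eta .
$$

Also $y_{u_\eta}\to y_u$ in $C([t,T];H)$. It follows that $\inf J\le\bar J(u)$, and Theorem 4.1 completes the proof. □

## 6. The maximum principle

A costate (7) is *associated* with a feasible pair $(u^*,y^*)$ if

$$
\xi\in\partial\phi_0(y^*(T)),\qquad q\in L^1(t,T;H),\qquad q(s)\in\partial g(y^*(s))\ \text{ a.e.}
$$

The set $S=\{s\in[t,T]:y^*(s)\in H\}$ has full measure and contains $t$ and $T$.

**Definition 6.1.** A feasible pair $(u^*,y^*)$ is *extremal* if it has an associated costate such that $\langle q,y^*\rangle$ is integrable and

$$
\Lambda_{u^*}(b)-\Lambda_{u^*}(a)+\int_a^bh(u^*)\,ds\le\Big\langle B^*\!\int_a^bp\,ds,\ v\Big\rangle+(b-a)h(v) \tag{19}
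$$

for all $v\in U$ and all $a<b$ in $S$.

For bounded $B$ one has $\Lambda_{u^*}'=\langle B^*p,u^*\rangle$, so (19) is the integral of (3) over $(a,b)$. The general relation between the two conditions is given in Theorem 7.3.

**Theorem 6.2.** *Assume (H0).*

*(i) Under (H1) and (H2), a feasible pair $(u^*,y^*)$ is extremal if and only if $J(u^*)=\inf\bar J$. In particular, every extremal pair is optimal.*

*(ii) If in addition $h$ is convex and lower semicontinuous, a pair is optimal if and only if it is extremal.*

*(iii) For a nonempty set $\Gamma\subset U$, the following are equivalent.*

- *(a) For every $x\in H$ and all $g,\phi_0,h$ satisfying (H1), (H2) and $D(h)\subset\Gamma$, a pair is optimal if and only if it is extremal.*
- *(b) Condition (F) holds for every $v\in\Gamma-\Gamma$.*

*If (b) fails, then (a) fails already with $g,\phi_0$ quadratic and $D(h)$ consisting of two points.*

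Part (ii) follows from (i), since then $J=\bar J$. The implication (b)⇒(a) follows from (i) and Theorem 5.3. It remains to prove the two directions of (i) and the last assertion.

**Sufficiency.** Consider an associated costate with $\langle q,y^*\rangle$ integrable, and a step control $u$ with values $v_j\in D(\bar h)$. The subgradient inequalities for $g$ and $\phi_0$ give

$$
\bar J(u)-J(u^*)\ge\Lambda_u(T)-\Lambda_{u^*}(T)+\int_t^T[\bar h(u)-h(u^*)]\,ds. \tag{20}
$$

Now let the pair be extremal. For fixed $a,b$, inequality (19) says that a certain continuous affine function of $v$ is a minorant of $h$. So (19) remains true with $\bar h(v)$ in place of $h(v)$. If the partition points of $u$ lie in $S$, summation gives

$$
\Lambda_{u^*}(T)+\int_t^Th(u^*)\,ds\le\langle p(t),x\rangle+\sum_j\big[\langle P(s_{j-1})-P(s_j),v_j\rangle+(s_j-s_{j-1})\bar h(v_j)\big].
$$

As $P$ is continuous and $S$ is dense, this holds for every partition. By (11), the right-hand side of (20) is therefore nonnegative. Theorem 4.1 yields

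$$
J(u^*)\le\inf\bar J\le\inf J\le J(u^*).
$$

**Necessity.** Suppose $J(u^*)=\inf\bar J$. Then $u^*$ minimizes $\bar J$, and $h(u^*)=\bar h(u^*)$ a.e. Since $\bar h\le h$, extremality for $\bar h$ implies extremality for $h$. We may therefore assume $h=\bar h$.

**Lemma 6.3.** *Assume (H0)–(H2) with $h=\bar h$, and let $u^*$ be optimal. There are $\xi\in H$ and $q\in L^1(t,T;H)$ such that*

$$
\int_t^T[g(y_u+w)+h(u)]\,ds+\phi_0(y_u(T)+\eta)\ge J(u^*)+\int_t^T\langle q,w\rangle\,ds+\langle\xi,\eta\rangle \tag{21}
$$

*for all $u\in\mathcal U$, $w\in L^\infty(t,T;H)$ and $\eta\in H$.*

**Proof.** Let $V(w,\eta)$ be the infimum of the left-hand side over $u\in\mathcal U$. The function $V$ is convex and nonnegative, and $V(0,0)=J(u^*)$. Testing with $u=v_0$ shows that $V$ is finite everywhere and bounded above near the origin. It therefore has a subgradient $(Q,\xi)\in L^\infty(t,T;H)^*\times H$ at the origin.

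For measurable $E$, $\|w\|_\infty\le1$ and $\rho>0$,

$$
\rho\,Q(\chi_Ew)\le V(\rho\chi_Ew,0)\le J(v_0)+|E|\sup\{g(z):|z|\le\rho+\|y_0\|_\infty\}.
$$

Divide by $\rho$, let $|E|\to0$, and then let $\rho\to\infty$. This gives

$$
\sup_{\|w\|_\infty\le1}|Q(\chi_Ew)|\to0\qquad\text{as }|E|\to0. \tag{22}
$$

Define $\nu(E)\in H$ by $\langle\nu(E),z\rangle=Q(\chi_Ez)$. The variation of $\nu$ is at most $\|Q\|$. By (22), $\nu$ is countably additive and absolutely continuous. The Radon–Nikodym theorem for Hilbert-valued measures [3] provides a density $q\in L^1(t,T;H)$.

Thus $Q(w)=\int\langle q,w\rangle\,ds$ for simple $w$. Egorov's theorem and (22) extend this to all $w\in L^\infty(t,T;H)$. The subgradient inequality now gives (21). □

We check that $(\xi,q)$ defines an associated costate. Put $E_n=\{s\in S:|y^*(s)|\le n\}$. Taking $u=u^*$ and $w=0$ in (21) gives $\xi\in\partial\phi_0(y^*(T))$.

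Next take $u=u^*$, $\eta=0$ and $w=\chi_E(z-y^*)$, where $E\subset E_n$ is measurable and $z\in H$. We obtain

$$
\int_E[g(z)-g(y^*)-\langle q,z-y^*\rangle]\,ds\ge0.
$$

Letting $z$ range over a countable dense set shows that $q\in\partial g(y^*)$ a.e.

The choice $u=v_0$, $\eta=0$, $w=\chi_{E_n}(y^*-y_0)$ gives

$$
\int_{E_n}\langle q,y^*-y_0\rangle\,ds\le J(v_0).
$$

The integrand is at least $-g(y_0)$, which is bounded. By monotone convergence it is integrable on $(t,T)$, and hence so is $\langle q,y^*\rangle$.

Finally, fix $a<b$ in $S$ and $v\in D(h)$. Let $u=v$ on $(a,b)$ and $u=u^*$ elsewhere. Then $y_u=y^*$ on $[t,a]$, the trajectory $y_u$ is continuous in $H$ on $[a,b]$, and

$$
y^*(s)-y_u(s)=e^{(s-b)A}(y^*(b)-y_u(b)),\qquad s\ge b.
$$

In particular $u\in\mathcal U$. Apply (21) with $\eta=y^*(T)-y_u(T)$ and with the bounded function $w$ that vanishes on $(a,b)\setminus E_n$ and equals $y^*-y_u$ elsewhere. Since $g(y_u)$ is bounded on $(a,b)$, letting $n\to\infty$ gives

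$$
\begin{aligned}
(b-a)h(v)-\int_a^bh(u^*)\,ds&\ge\int_t^T\langle q,y^*-y_u\rangle\,ds+\langle\xi,y^*(T)-y_u(T)\rangle\\
&=\int_a^b\langle q,y^*-y_u\rangle\,ds+\langle p(b),y^*(b)-y_u(b)\rangle .
\end{aligned}
$$

By (10), this is (19). Part (i) is proved.

**Sharpness of (F).** Suppose that $v_0,v_1\in\Gamma$ and that $v=v_1-v_0$ satisfies $|R(\alpha+i\omega)Bv|\ge\rho>0$ for all $\omega$. Take $x=B_0v_0$ and $u^*\equiv v_0$. By (5),

$$
y^*(s)=x+\alpha\int_0^{s-t}e^{\sigma A}x\,d\sigma,
$$

so $y^*\in C^1([t,T];H)$. Set

$$
g(y)=|y|^2,\qquad\phi_0(y)=|y-y^*(T)|^2,\qquad D(h)=\{v_0,v_1\}.
$$

The two finite values of $h$ are chosen below. The only associated costate has $\xi=0$ and $q=2y^*$.

Every feasible control has the form $u=v_0+\chi_Ev$, where $z=\Phi(\chi_Ev)$ lies in $L^2(t,T;H)$ and $z(T)\in H$. Continue $z$ by $e^{(s-T)A}z(T)$ for $s>T$. Its Laplace transform is $R(\lambda)Bv\int_Ee^{-\lambda s}ds$. By Plancherel's theorem,

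$$
\int_t^\infty e^{-2\alpha s}|z|^2\,ds\ge\rho^2\int_Ee^{-2\alpha s}\,ds.
$$

Consequently there is $c>0$, independent of $E$, such that

$$
\int_t^T|z|^2\,ds+|z(T)|^2\ge c|E|. \tag{23}
$$

We have $\int_t^sz\,d\sigma=\int_EW(s-\sigma)v\,d\sigma$. Integration by parts therefore gives $\int_t^T\langle q,z\rangle\,ds=\int_Ef\,d\sigma$, with the continuous function

$$
f(\sigma)=\langle q(T),W(T-\sigma)v\rangle-\int_\sigma^T\langle q'(s),W(s-\sigma)v\rangle\,ds .
$$

Choose $h(v_0),h(v_1)\ge0$ with $h(v_1)-h(v_0)=-\min f-c$. By (23),

$$
J(u)-J(u^*)=\int_t^T|z|^2\,ds+|z(T)|^2+\int_E(f-\min f-c)\,d\sigma\ge0.
$$

Thus $u^*$ is optimal.

On the other hand, (11) and the preceding computation with $E=(a,b)$ give $\langle P(a)-P(b),v\rangle=\int_a^bf\,d\sigma$. In view of (10), inequality (19) for the value $v_1$ reads

$$
\int_a^b(f-\min f-c)\,d\sigma\ge0 .
$$

This fails on small intervals near a minimum point of $f$. Hence $u^*$ is not extremal, and Theorem 6.2 is proved. □

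## 7. The pointwise form of the maximum principle

In this section we assume (H3). We use the Lebesgue extension of $B^*$ introduced by Weiss [19],

$$
B_L^*z=\lim_{\varepsilon\downarrow0}\frac1\varepsilon W(\varepsilon)^*z=\lim_{\varepsilon\downarrow0}B^*\frac1\varepsilon\int_0^\varepsilon e^{\sigma A^*}z\,d\sigma,
$$

defined wherever the limit exists in $U$. If the semigroup is analytic and $(\alpha-A)^{-\gamma}B$ is bounded, then $B_L^*$ agrees on $D((\alpha-A^*)^\gamma)$ with the usual adjoint used in [4]. For a costate $p$, write $m(s)=B_L^*p(s)$.

Apply (9) on $(s-\varepsilon,s)$ and divide by $\varepsilon$. At a Lebesgue point $s$ of $q$ the integral term tends to zero, because $W(r)^*\to0$ strongly as $r\to0$. Hence, for almost every $s$,

$$
m(s)\text{ exists if and only if }P\text{ has a left derivative at }s,\text{ and then }m(s)=-P_-'(s). \tag{24}
$$

**Lemma 7.1.** *Assume (H0) and (H3), and let $q\in L^2(t,T;H)$. Then $P\in H^1(t,b;U)$ for all $b<T$, and*

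$$
\|(T-\cdot)m\|_{L^2}\le C(|\xi|+\|q\|_{L^2}). \tag{25}
$$

*For every $u\in L^2(t,T;U)$,*

$$
\Lambda_u(s)=\langle p(t),x\rangle+\int_t^s\langle m,u\rangle\,d\sigma\quad\text{for a.e. }s\in(t,T). \tag{26}
$$

**Proof.** If $\xi=0$, formula (11) with $x=0$ gives

$$
\langle P(a)-P(b),v\rangle=\langle q,\Phi(\chi_{(a,b)}v)\rangle_{L^2}.
$$

Thus $P(s)=\int_s^T\Phi^*q\,d\sigma$, and $\Phi^*$ is bounded by Proposition 3.1.

For general $\xi$, Fubini's theorem shows that $(T-s)p(s)$ is the costate with data $0$ and $(T-s)q(s)+p(s)$. The function corresponding to it in Lemma 2.1 is $(T-s)P(s)-\int_s^TP\,d\sigma$. By the first case this function lies in $H^1(t,T;U)$. Hence $P\in H^1(t,b;U)$ for $b<T$, and

$$
(T-\cdot)P'=-\Phi^*\big((T-\cdot)q+p\big).
$$

Together with (24), this proves (25).

For step controls, (26) follows from (10). In general, approximate $u$ in $L^2$ by step controls. By Proposition 3.1 their trajectories converge in $L^2(t,T;H)$, and almost everywhere along a subsequence. □

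Since $g$ has no growth restriction, we also need costates with $q$ merely integrable.

**Lemma 7.2.** *Assume (H0) and (H3), and let $p$ have data $\xi\in H$ and $q\in L^1(t,T;H)$.*

*(i) For large $n$ there are measurable sets $\Omega_n$ and costates $p_n$, with data $\xi$ and $q_n\in L^2(t,T;H)$, such that $p_n=p$ and $q_n=q$ outside $\Omega_n$, and*

$$
n|\Omega_n|\to0,\qquad\|q_n-q\|_{L^1}\to0,\qquad\|q_n\|_{L^2}^2=O(n).
$$

*In particular, $m$ is defined almost everywhere and is measurable.*

*(ii) If $v\in U$ and $\langle m,v\rangle$ has an integrable lower bound, then $\langle m,v\rangle$ is integrable, and $\langle P(a)-P(b),v\rangle=\int_a^b\langle m,v\rangle\,ds$ for all $t\le a<b\le T$.*

**Proof.** (i) The Calderón–Zygmund decomposition [17, Chapter I] gives disjoint intervals $I\subset[t,T]$, with union $G_n$, such that

$$
n|I|\le\int_I|q|\,ds\le2n|I|,\qquad|q|\le n\ \text{ a.e. outside }G_n.
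$$

It follows that $|G_n|\to0$, and then $n|G_n|\le\int_{G_n}|q|\,ds\to0$.

For $I=(a,b)$, put $I^-=(a-|I|,a)$ and $\eta_I=\int_Ie^{(\sigma-a)A^*}q(\sigma)\,d\sigma$. Define

$$
q_I(\sigma)=|I|^{-1}e^{(a-\sigma)A^*}\eta_I\ \text{ on }I^-,\qquad q_I=0\ \text{ elsewhere}.
$$

On $[t,T]$, set $q_n=(1-\chi_{G_n})q+\sum_Iq_I$, and let $\Omega_n$ be the union of the intervals $[a-|I|,b]$.

For $s<a-|I|$, both $q_I$ and $\chi_Iq$ contribute $e^{(a-s)A^*}\eta_I$ to (7). For $s>b$, both contribute zero. Thus $p_n=p$ outside $\Omega_n$. Moreover $|\Omega_n|\le2|G_n|$ and $\|q_n-q\|_{L^1}\le C\int_{G_n}|q|\,ds$.

If $|K|\le|I|$ for another interval $K$ of the decomposition, and $K^-$ meets $I^-$, then $K\subset(a-|I|,a+2|I|)$. Since the intervals are disjoint, $\|\sum_I\chi_{I^-}\|_{L^2}^2\le6|G_n|$. As $|q_I|\le Cn$, we obtain

$$
\|q_n\|_{L^2}^2\le C\big(n\|q\|_{L^1}+n^2|G_n|\big)=O(n).
$$

By Lemma 7.1, $m_n=B_L^*p_n$ exists almost everywhere, and $m=m_n$ a.e. outside $\Omega_n$.

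(ii) Let $P_n$ correspond to $p_n$. By (9), $P_n\to P$ uniformly. For $b<T$, estimate (25) gives

$$
\int_{(t,b)\cap\Omega_n}|m_n|\,ds\le C_b(n|\Omega_n|)^{1/2}\to0.
$$

Therefore

$$
\langle P(a)-P(b),v\rangle=\lim_{n\to\infty}\int_{(a,b)\setminus\Omega_n}\langle m,v\rangle\,ds .
$$

Pass to a subsequence with $\chi_{\Omega_n}\to0$ a.e. Fatou's lemma bounds $\int_t^b\langle m,v\rangle\,ds$ by $2\|P\|_\infty|v|$, uniformly in $b$. So $\langle m,v\rangle$ is integrable. Dominated convergence gives the identity for $b<T$, and continuity gives it for $b=T$. □

**Theorem 7.3.** *Assume (H0)–(H3). A feasible pair $(u^*,y^*)$ is extremal if and only if it has an associated costate satisfying*

$$
h(u^*(s))+\langle B_L^*p(s),u^*(s)\rangle=\min_{v\in U}\{h(v)+\langle B_L^*p(s),v\rangle\}\quad\text{a.e.} \tag{27}
$$

*and*

$$
\langle\xi,y^*(T)-y_0(T)\rangle+\int_t^T\langle q,y^*-y_0\rangle\,ds=\int_t^T\langle B_L^*p,u^*-v_0\rangle\,ds. \tag{28}
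$$

*If $g(y)\le C(1+|y|^2)$ on $H$, then (28) can be replaced by*

$$
\operatorname*{ess\,lim}_{s\uparrow T}\,\langle p(s),y^*(s)\rangle=\langle p(T),y^*(T)\rangle. \tag{29}
$$

*If $y^*\in L^\infty(t,T;H)$, then (28) can be omitted.*

The left-hand side of (28) is defined in $(-\infty,+\infty]$, since $\langle q,y^*-y_0\rangle\ge-g(y_0)$. Under (27), the right-hand side is defined in $[-\infty,+\infty)$, since its integrand is at most $h(v_0)$.

**Proof.** *Claim 1. The costate of an extremal pair satisfies (27) and the inequality "$\le$" in (28).*

For $v\in D(h)$, inequality (19) says that

$$
F_v(s)=\langle P(t)-P(s),v\rangle+\int_t^s[h(v)-h(u^*)]\,d\sigma-\Lambda_{u^*}(s)
$$

is nondecreasing on $S$. Extend it to a nondecreasing function on $[t,T]$.

Apply (26) to the costate $p_n$ of Lemma 7.2. For almost every $s\notin\Omega_n$,

$$
\Lambda_{u^*}(s)=\langle p_n(t),x\rangle+\int_t^s\big[\langle m_n,u^*\rangle+\langle q-q_n,y^*\rangle\big]\,d\sigma .
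$$

The right-hand side is locally absolutely continuous on $[t,T)$, with derivative $\langle m,u^*\rangle$ a.e. outside $\Omega_n$. At almost every density point of the set where this equality holds, compute $F_v'$ by left difference quotients within that set. Using (24) and $|\Omega_n|\to0$, we find

$$
0\le F_v'=\langle m,v-u^*\rangle+h(v)-h(u^*)\quad\text{a.e.}
$$

Choose countably many $v\in D(h)$ such that the points $(v,h(v))$ are dense in the graph of $h$ over $D(h)$. The inequalities for these $v$ imply (27).

Furthermore $F_{v_0}'$ is integrable, and $\int_t^TF_{v_0}'\,ds\le F_{v_0}(T)-F_{v_0}(t)$. By (11) for the constant control $v_0$, this is the inequality "$\le$" in (28).

*Claim 2. If an associated costate satisfies (27) and "$\le$" in (28), then (28) holds and the pair is extremal.*

Both sides of (28) are now finite, so $\langle q,y^*\rangle$ and $\langle m,u^*-v_0\rangle$ are integrable. Let $d\ge0$ be the right-hand side minus the left-hand side. By (27) and the definition of $\bar h$, every $v\in D(\bar h)$ satisfies

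$$
\langle m,v-v_0\rangle\ge\langle m,u^*-v_0\rangle+h(u^*)-\bar h(v)\quad\text{a.e.}
$$

Lemma 7.2(ii) therefore applies to $v-v_0$. For a step control $u$ with values in $D(\bar h)$, it gives, together with (11),

$$
\Lambda_u(T)-\Lambda_{v_0}(T)=\int_t^T\langle m,u-v_0\rangle\,ds\ge\int_t^T\big[\langle m,u^*-v_0\rangle+h(u^*)-\bar h(u)\big]\,ds .
$$

Inserting this in (20) yields $\bar J(u)-J(u^*)\ge d$. By Theorem 4.1,

$$
0\ge\inf\bar J-J(u^*)\ge d\ge0 .
$$

Thus $d=0$, and the pair is extremal by Theorem 6.2(i). The two claims prove the first assertion.

Suppose now that $g$ has at most quadratic growth. Then its subgradients have at most linear growth, and $y^*\in L^2(t,T;H)$ by Proposition 3.1. So every associated costate has $q\in L^2(t,T;H)$. The same is true if $y^*$ is essentially bounded, since $\partial g$ is bounded on bounded sets. In either case (26) gives

$$
\Lambda_{u^*}(s)-\Lambda_{v_0}(s)=\int_t^s\langle m,u^*-v_0\rangle\,d\sigma\quad\text{a.e.}
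$$

Under (27), the last integral tends to the right-hand side of (28) as $s\uparrow T$. Hence (28) is equivalent to (29).

Finally, a trajectory that is essentially bounded in $H$ and continuous in $H_{-1}$ is weakly continuous in $H$. Since $p$ is strongly continuous, (29) then holds. □

**Corollary 7.4.** *Assume (H0)–(H2).*

*(i) If the semigroup is analytic, a feasible pair is optimal if and only if some associated costate satisfies (27) and (28).*

*(ii) If moreover $(\alpha-A)^{-\gamma}B\in L(U,H)$, then (28) can be omitted when $\gamma<1/2$, and also when $\gamma<1$ and $D(h)$ is bounded.*

*(iii) Let the semigroup be arbitrary and $B$ admissible. Suppose that $h$ is convex and lower semicontinuous, or that (F) holds on $D(h)-D(h)$. Then a feasible pair is optimal if and only if some associated costate satisfies (27).*

**Proof.** Combine Theorems 6.2 and 7.3 with the discussion in Section 3. Feasible trajectories are bounded in case (iii) by admissibility. In case (ii) they are bounded by the estimate $\|e^{sA}B\|_{L(U,H)}\le Cs^{-\gamma}$ and Hölder's inequality. □

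Part (ii) contains [4, Theorem 6.9] and removes its convexity, semicontinuity and coercivity assumptions on $h$. The optimal trajectory in the sharpness example of Section 6 is bounded. Under (H3), that example therefore violates the pointwise condition (27) itself. This applies in particular to the string.

We end by showing that (28) is needed beyond $\gamma=1/2$, even for convex problems.

**Proposition 7.5.** *For every $\gamma\in(1/2,1]$ there is a problem with the following properties:*

- *$A\le -I$ is self-adjoint and $(-A)^{-\gamma}B\in L(U,H)$;*
- *$g=0$, and $\phi_0\ge0$ is convex and Lipschitz;*
- *$h$ is convex and lower semicontinuous, with $h(u)\ge c|u|^2$ for some $c>0$;*
- *some feasible pair satisfies (27) with an associated costate and is not optimal.*

**Proof.** Let $X=L^2(0,\infty)$, with variable $\lambda$, and put $\mu=1+\lambda$ and $\beta=(2\gamma-1)/4$. Take $H=U=X\times X$, $[t,T]=[0,1]$, $x=0$, and

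$$
A(y_1,y_2)=(-\mu y_1,-\mu y_2),\qquad B(u_1,u_2)=(\mu^\gamma u_1,\mu^{1/2}u_2).
$$

Let $\zeta=\mu^{-1/2-\beta}$, so that $|\zeta|^2=1/(2\beta)$. Set

$$
\xi=(\zeta,\zeta),\qquad\phi_0(y)=\max\{0,\langle\xi,y\rangle\}.
$$

Write $r=1-s$. For the costate with data $(\xi,0)$, the components of $B^*p(s)$ are

$$
m_1(r)=\mu^\beta e^{-\mu r},\qquad m_2(r)=\mu^{-\beta}e^{-\mu r}.
$$

Define

$$
w(r)=\frac2\beta\,e^r\mu^{-\beta}(1-4\lambda r+2\lambda^2r^2)e^{-\lambda r}.
$$

Integration in $\lambda$ gives

$$
\langle m_1(r),w(r')\rangle=\frac2\beta\,e^{r'-r}\,\frac{(r-r')^2}{(r+r')^3},\qquad r,r'\in(0,1]. \tag{30}
$$

Using $\mu\ge\lambda$ and scaling, we get $|w(r)|^2\le Cr^{2\beta-1}$. Also

$$
|m_2(r)|^2=r^{2\beta-1}\int_r^\infty\nu^{-2\beta}e^{-2\nu}\,d\nu .
$$

Hence $w,m_2\in L^2(0,1;X)$, and there is $a>0$ with $a|w(r)|^2\le|m_2(r)|^2$ on $(0,1]$.

Let $\mathcal C$ be the closed convex cone of all $u_1\in X$ such that $\langle m_1(r),u_1\rangle\ge0$ for every $r\in(0,1]$. Put

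$$
h(u_1,u_2)=\begin{cases}\frac12\max\{a|u_1|^2,|u_2|^2\},&u_1\in\mathcal C,\\+\infty,&u_1\notin\mathcal C,\end{cases}
\qquad u^*(s)=(w(r),-m_2(r)).
$$

By (30), $w(r)\in\mathcal C$ and $\langle m_1(r),w(r)\rangle=0$. Every $v\in D(h)$ satisfies

$$
h(v)+\langle B^*p(s),v\rangle\ge\tfrac12|v_2|^2+\langle m_2(r),v_2\rangle\ge-\tfrac12|m_2(r)|^2,
$$

with equality at $v=u^*(s)$. This is (27).

The derivative of $r(1-\lambda r)e^{-2\lambda r}$ with respect to $r$ is $(1-4\lambda r+2\lambda^2r^2)e^{-2\lambda r}$. Formula (4) therefore gives

$$
y_1^*(1)=\frac2\beta\,\mu^{1/2+\beta}(1-\lambda)e^{-2\lambda},\qquad y_2^*(1)=-\tfrac12(1-e^{-2\mu})\zeta .
$$

Both belong to $X$, and $y^*\in L^2(0,1;H)$ by Proposition 3.1. Since $h(u^*)=\frac12|m_2|^2$ is integrable, the pair is feasible. Moreover

$$
\langle\xi,y^*(1)\rangle\ge\frac1{2\beta}-\frac1{4\beta}>0.
$$

Thus $\xi\in\partial\phi_0(y^*(1))$, so the costate is associated with the pair. However, $J(u^*)>0=J(0)$. □
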